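# A superlinear lower bound on the size of a single-cycle basis for bipartite matching

Claude

*Autonomous unpublished manuscript*

**Abstract**

A set of perfect matchings of $K_{n,n}$ is a single-cycle basis if every perfect matching differs from one of its members in at most one alternating cycle. Such a set is a dominating set in the graph of the Birkhoff polytope. Fayyazi, Kaeli and Meleis used a basis of exponential size in their parallel matching algorithm. Standard arguments place the minimum size between $\Omega(n)$ and $O(n^2\log n)$. We prove that, for all sufficiently large $n$, every single-cycle basis has more than $n^{1.01}$ members. The domination number of the Birkhoff polytope graph therefore exceeds its fractional domination number by a power of $n$.

*Key words:* Bipartite matching, Birkhoff polytope, Dominating sets, Lower bounds

## 1 Introduction

The symmetric difference of two perfect matchings is a set of disjoint *alternating cycles*. The *feasible set* of a perfect matching $b$ of $K_{n,n}$ consists of the perfect matchings that differ from $b$ in at most one such cycle. A *single-cycle basis*, or simply a *basis*, is a set of perfect matchings whose feasible sets together contain all $n!$ perfect matchings. The *Birkhoff graph* joins two perfect matchings when they differ in exactly one cycle, so a basis is a dominating set of this graph.

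Fayyazi et al. [1] proposed to find a maximum weight matching by searching all feasible sets of a basis in parallel. Their approach calls for a basis of polynomial size, and the one they constructed has exponential size. Balinski and Russakoff [2] determined the degree of the Birkhoff graph, which is $(e+o(1))(n-1)!$. Its fractional domination number is thus $(1/e+o(1))n$, and no basis is smaller. The usual random construction [3] gives a basis of size $O(n^2\log n)$. We know of no earlier improvement on the order of either bound.

Related parameters have received more attention. Kane et al. [4] and Coregliano and Jeronimo [5] bounded the independence number of the Birkhoff graph using characters of the symmetric group, and Huang et al. [6] studied its cliques. Raz and Spieker [7] studied the communication needed to decide whether two matchings form a Hamiltonian cycle. Cameron and Wanless [8] considered covering problems for permutations in Hamming distance.

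In this paper, we show that every basis has more than $n^{1.01}$ members when $n$ is large. The basis of [1] can therefore be reduced to nearly quadratic size, but not to size $n^{1+o(1)}$. The result concerns the single-cycle feasible sets above and is not a running time bound for general matching algorithms. We do not determine the exact exponent.

The main difficulty is that a random matching lies in about $e|B|/n$ feasible sets of a family $B$. One expects an uncovered matching to have probability exponentially small in $|B|/n$. We must therefore control correlations among polynomially many members of an arbitrary family. We fix most edges of the matching at random and show by a compression argument that, on the remaining edges, few sets of members are correlated. Inclusion-exclusion then yields an uncovered matching.

Section 2 gives the upper bound and reduces the lower bound to a statement about Hamiltonian cycles. Section 3 constructs the test functions used for inclusion-exclusion. Section 4 proves the lower bound.

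## 2 Definitions and preliminary results

Let $U$ and $V$ be the left and right nodes of $K_{n,n}$. A *matching* is perfect unless it is called partial. We view it both as an edge set and as a bijection from $U$ to $V$. The *distance* between matchings $b$ and $b'$ is $|b\setminus b'|$. In a union of two matchings, a common edge is doubled and counts as a cycle. The cycles of $b\cup\pi$ then correspond to those of the permutation $\pi^{-1}b$.

**Lemma 1:** There is a basis of size at most $(1/e+o(1))n^2\ln n$.

**Proof:** A feasible set contains a fraction $\rho\ge\sum_{j=2}^n 1/(j(n-j)!)\ge(e-o(1))/n$ of all matchings. Choose $t>\rho^{-1}\ln n!$ matchings independently at random. The expected number of uncovered matchings is at most $n!\,e^{-\rho t}<1$. □

Lemma 1 does not give an efficient algorithm, because searching a feasible set is NP-hard by a standard reduction. Given a loopless digraph, let the edge $(u_i,v_j)$ have weight 1 if $(i,j)$ is an arc and weight 0 otherwise. The feasible set of the identity contains a matching of weight $n$ exactly when the digraph is Hamiltonian. Thus the NC search claimed in Section 3 of [1] cannot work for arbitrary matchings and weights unless $P=NP$.

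We use two elementary facts.

- **Tail bound.** Suppose that events $E_i$ satisfy $\Pr[\bigcap_{i\in I}E_i]\le\prod_{i\in I}p_i$ for every $I$. If $a\ge6\sum p_i$, then at least $a$ of them occur with probability at most $(\sum p_i)^{\lceil a\rceil}/\lceil a\rceil!\le2^{-a}$.

- **Gaps.** Let $\gamma$ be a uniform permutation of an $R$-set, and let $Z$ be a subset of size $s\ge1$. Starting from $z\in Z$, the orbit passes $x_z$ points outside $Z$ and then returns to $Z$ at $\tau(z)$. Each pair $(\tau,x)$ with $\sum x_z\le R-s$ arises from exactly $(R-s)!$ permutations. Given the pair, the remaining $j=R-s-\sum x_z$ points carry a uniform permutation.

In particular, $\tau$ is uniform, and for each value of $j$,

$$\Pr[j]=\frac{\binom{R-j-1}{s-1}}{\binom Rs}\le\frac sR,\qquad \Pr[j\text{ and }x_z=0]=\frac{\binom{R-j-2}{s-2}}{\binom Rs}\le\frac{s^2}{R^2}\quad(s\ge2).\tag{1}$$

Let $\alpha$ be a partial matching, and call its uncovered nodes *open*. The *contraction* $b/\alpha$ is the matching of the open nodes that joins the two ends of each path of $b\cup\alpha$. We say that $b$ *survives* $\alpha$ if $b\cup\alpha$ has no cycle. For a nonempty matching $\beta$ of the open nodes, $b\cup\alpha\cup\beta$ is a Hamiltonian cycle exactly when $b$ survives $\alpha$ and $(b/\alpha)\cup\beta$ is a Hamiltonian cycle.

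Let $\pi$ be a uniform matching whose edges are in uniform random order, and let $\pi_r$ consist of its first $n-r$ edges. Given $\pi_r$, the next edge is uniform among the $r^2$ pairs of open nodes. The open left nodes form a uniform $r$-set independent of $\pi$. The cycles of $b\cup\pi_r$ correspond to the cycles of $\pi^{-1}b$ that avoid this set. By (1), $b$ survives $\pi_r$ with probability $r/n$.

A *Hamiltonian cover of order $n$* is a family of matchings of $K_{n,n}$, with repetitions allowed, such that every matching forms a Hamiltonian cycle with some member. Its *load* is the largest number of members that contain one edge. If the order is at least 2, we may choose an edge, discard the members containing it, and contract it in the others. This *reduction step* gives a Hamiltonian cover of order $n-1$.

**Lemma 2:** If $n$ is large and there is a basis $B$ with $|B|\le n^{1.01}$, then there is a Hamiltonian cover of order at least $n^{0.495}/20$ and load at most $24n^{0.01}$.

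**Proof:** Put $\lambda=n^{0.01}$, $r=\lfloor\sqrt{n/\lambda}/6\rfloor$ and $\alpha=\pi_r$. Let $B'$ consist of those $b\in B$ for which every cycle of $b\cup\alpha$ is a doubled edge.

Multiply (1) by $1/j!$ and sum over $j$. This shows that $\mathbf E|B'|\le e\lambda r$. It also shows that the expected total number of single-edge paths in the graphs $b\cup\alpha$ with $b\in B'$ is at most $e\lambda r^3/n\le er/36$. The probability that some $b\in B$ has only single-edge paths is at most $|B|/\binom nr=o(1)$. Hence we can fix $\alpha$ so that $|B'|\le9\lambda r$, the members of $B'$ have at most $r/4$ single-edge paths in total, and every $b\in B$ has a longer path.

Extend $\alpha$ by at most $r/4$ edges to a partial matching $\alpha'$ that covers the left ends of those single-edge paths. Every completion $\alpha'\cup\beta$ lies in the feasible set of some $b\in B$. The longer path of $b\cup\alpha$ lies on the unique alternating cycle, so $b\in B'$. No path of $b\cup\alpha'$ is then a single edge, and so each cycle of $(b/\alpha')\cup\beta$ gives an alternating cycle. There is therefore only one, and the matchings $b/\alpha'$ with $b\in B'$ form a Hamiltonian cover.

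Apply reduction steps to edges contained in more than $24\lambda$ members until none remains. At most $3r/8$ steps occur, so the final order is at least $3r/8\ge n^{0.495}/20$. □

## 3 Providing test functions

In this section, $W$ is a set of size $R$, and $s$ and $L$ are positive integers with

$$4s\le L\le R/(30s).$$

We call $\psi:\mathrm{Sym}(W)\to[-1,1]$ a *test function* if it has the following two properties.

- **Property 1.** For some $s$-set $Z$, $\psi$ is invariant under conjugation by $\mathrm{Sym}(W\setminus Z)$.
- **Property 2.** The sum of $\psi$ is zero on every set of permutations specified by a sign and by the images of at most $L$ points.

Replacing $\psi(\gamma)$ by $\psi(\gamma\sigma)$, where $\sigma\in\mathrm{Sym}(Z)$, preserves both properties.

Fix an $s$-set $Z$. The *profile* of $\gamma$ records its sign, the number of $j$-cycles avoiding $Z$ for each $j\le L$, and all triples $(z,x_z,\tau(z))$ with $x_z<L$.

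**Lemma 3:**

(a) Given any profile, a uniform $\gamma$ is an $R$-cycle with probability at most $500L/R$.

(b) The probability that a uniform $\mathrm{Sym}(W\setminus Z)$-conjugate of $\gamma$ has prescribed images at $L$ or fewer points depends only on the profile of $\gamma$.

**Proof:** (a) Consider the probability that a uniform permutation of $j$ points has a given sign and no cycle of length at most $L$. Let $a_j$ be its minimum over the two signs, and put $S_j=\sum_{i\le j}a_i$. The cycle through a given point has uniform length, so $a_j\ge S_{j-L-1}/j$.

For $3L<j\le4L$, one cycle has probability $1/j$, and exactly two cycles, both longer than $L$, have probability at least $j^{-1}\sum_{i=L+1}^{2L}1/i$. Thus $a_j\ge1/(8L)$ in this range. It follows that $S_j\ge1/8\ge(j+L+1)/(56L)$ for $4L\le j\le5L$. By induction, for all $j>5L$,

$$a_j\ge\frac1{56L},\qquad S_j\ge\frac{j+L+1}{56L}.$$

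Now take the profile of an $R$-cycle. It has $t\ge1$ gaps with $x_z\ge L$. Put $y=R-s-tL-\sum_{x_z<L}x_z\ge R/2$. There are $t!\binom{y-j+t-1}{t-1}$ pairs $(\tau,x)$ that have the recorded triples and leave $j$ points. Each yields the required profile with conditional probability at least $a_j$. Exactly $(t-1)!\binom{y+t-1}{t-1}$ pairs yield $R$-cycles. Summing over $j\ge6L$, we bound the probability in (a) by

$$56L\,\frac{(t-1)!\binom{y+t-1}{t-1}}{t!\binom{y-6L+t}{t}}\le\frac{224L}{R}\Bigl(1+\frac{24L}R\Bigr)^s\le\frac{500L}R.$$

(b) Regard the prescribed images as a digraph with at most $L$ arcs. Up to a fixed factor, we are counting its injective homomorphisms into the digraph of $\gamma$ that fix its vertices in $Z$ and send its other vertices outside $Z$. By Möbius inversion over identifications of vertices, it suffices to count such homomorphisms without injectivity. These counts multiply over components, so assume that the digraph is weakly connected.

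If it contains a vertex of $Z$, the map is forced. Its validity depends only on which relations $\gamma^i z=z'$ hold for $z,z'\in Z$ and $|i|\le L$. The recorded triples determine these relations.

Suppose that it contains no vertex of $Z$. If every closed walk has equally many forward and backward arcs, we are counting the walks of some length $i\le L$ that avoid $Z$. Their number is $R-s-\sum_z\min(x_z,i)$. Otherwise, the image is an entire cycle of length at most $L$ avoiding $Z$. In both cases, the profile determines the count. □

The next lemma treats several nearly equal permutations at once. This is needed because a basis may contain nearly equal matchings.

**Lemma 4:** Let $\Sigma\subseteq\mathrm{Sym}(Z)$, and suppose that $500|\Sigma|L/R\le\kappa\le1/2$. Let $H(\gamma)$ indicate that $\gamma\sigma$ is an $R$-cycle for some $\sigma\in\Sigma$. Let $A(\gamma)$ indicate that $\gamma\sigma$ has no cycle of length at most $L$ for some $\sigma\in\Sigma$. There is a function $f$ with $H\le f\le H+\kappa(A-H)$ such that $\psi=f-\kappa A$ is a test function.

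**Proof:** For $\sigma\in\mathrm{Sym}(Z)$, the profiles of $\gamma$ and $\gamma\sigma$ determine each other. Hence $A$ is a function of the profile. By Lemma 3(a), $\phi=\mathbf E[H\mid\text{profile}]$ is at most $\kappa A$. Define

$$f=H+(A-H)\frac{\kappa-\phi}{1-\phi}.$$

Then $f$ satisfies the stated inequalities and $\mathbf E[\psi\mid\text{profile}]=0$. Property 1 holds because $\mathrm{Sym}(W\setminus Z)$ commutes with $\Sigma$ and its conjugation action preserves profiles.

To check Property 2, average the indicator of the specified set over conjugation by $\mathrm{Sym}(W\setminus Z)$. This does not change its inner product with $\psi$. By Lemma 3(b), the average is a function of the profile, so the inner product is zero. □

We next use a theorem of Roichman [9], also stated as equation (2) of [10]. There are constants $0<c_0<1$ and $c_1>0$ with the following property. If $t>4$, $\mu$ is a partition of $t$ with first row $\mu_1$ and first column $\mu_1'$, and $\theta\in\mathrm{Sym}(t)$ moves $a$ points, then

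$$|\chi_\mu(\theta)|/\chi_\mu(1)\le\max(\mu_1/t,\ \mu'_1/t,\ c_0)^{c_1a}.\tag{2}$$

**Lemma 5:** Let $\psi$ and $\psi'$ be test functions, and let $48s\le h\le R/2$. If $\sigma$ moves at least $h$ points, then $|\mathbf E_\gamma\,\psi(\gamma\sigma)\psi'(\gamma)|\le2e^{-chL/R}$ for an absolute constant $c>0$.

**Proof:** Let $Y$ be the union of the two sets from Property 1. Put $\Gamma=\mathrm{Sym}(W\setminus Y)$ and $\Gamma_0=\mathrm{Sym}(W\setminus(Y\cup\sigma Y))$. Write $\sigma_y=y\sigma y^{-1}$. The expectation $I$ in the statement is unchanged when $\sigma$ is replaced by $x\sigma_yx^{-1}$ with $x\in\Gamma$ and $y\in\Gamma_0$. Average over $y$, apply the Cauchy-Schwarz inequality, and average over $x$. We obtain

$$I^2\le\mathbf E_{y,y'\in\Gamma_0}\,\mathbf E_{x\in\Gamma}\,\mathbf E_\gamma\,\psi(\gamma)\psi(\gamma x\theta x^{-1}),\qquad\theta=\sigma_y^{-1}\sigma_{y'}.\tag{3}$$

Both $\sigma_y$ and $\sigma_{y'}$ agree with $\sigma$ on $Y$, so $\theta\in\Gamma$.

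There are at least $h/3-4s\ge j=\lfloor h/4\rfloor$ disjoint pairs $(a,\sigma a)$ with $a\ne\sigma a$ that avoid $Y\cup\sigma Y$. Fix $y'$ and expose $y$ on $j$ such pairs in turn. Each time, the equality $y\sigma a=\sigma_{y'}ya$ has conditional probability at most $2/R$. By the tail bound, $\theta$ moves at least $j/2$ points except with probability $2^{-j/2}$.

Restrict $\psi$ to a left coset of $\Gamma$. The coset is specified by at most $2s$ images. By Property 2, the restriction is orthogonal to all matrix entries of the action of $\Gamma$ on ordered $(L-2s)$-tuples, and to their products with the sign. By Young's rule, it therefore involves only irreducible representations $\mu$ with

$$\max(\mu_1,\mu'_1)\le|W\setminus Y|\,\bigl(1-L/(2R)\bigr).$$

Averaging over $x$ in (3) multiplies the $\mu$-component by $\chi_\mu(\theta)/\chi_\mu(1)$. By (2),

$$I^2\le2^{-j/2}+\max(1-L/(2R),c_0)^{c_1j/2},$$

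which gives the bound. □

## 4 Lower bound on the size of a basis

Let $n$ be large and put $\ell=n^{1/49}$. Through Lemma 9, we assume that $B$ is a Hamiltonian cover of order $n$ and load at most $\ell$, and we derive a contradiction. Note that $|B|\le\ell n$. We use the parameters

$$R=\lceil\ell^{36.5}\rceil,\quad d=\lceil\ell^{17.1}\rceil,\quad s=\lceil\ell d\rceil,\quad L=\lfloor R/(30s)\rfloor,\quad\kappa=500\ell L/R,\quad m=3\ell R.$$

They satisfy the assumptions of Section 3. Let $k$ be the least odd integer above $\ell^2\ln^2n$, and put $\delta=n^{-2k}$.

Join two members of $B$ if their distance is at most $d$, and call the connected components *clusters*. A connected set of $\lfloor\ell\rfloor+1$ members would share at least $n-\ell d>0$ edges, contrary to the load bound. Thus a cluster has at most $\ell$ members, and they all agree outside a set of at most $s$ left nodes.

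Put $\alpha=\pi_R$ and $\beta=\pi\setminus\alpha$, and let $U_0$ and $V_0$ be the open nodes of $\alpha$. Call a member *live* if it survives $\alpha$. With probability at least $2/3$, there are at most $m$ live members. For a live $b$, put $\gamma_b=\beta^{-1}(b/\alpha)$. Let $H_b$ indicate that $\gamma_b$ is an $R$-cycle, and let $A_b$ indicate that it has no cycle of length at most $L$.

Consider a cluster $C$ with a live member $b_0$. At most $s$ paths of $b_0\cup\alpha$ meet a left node where members of $C$ disagree. Their contractions therefore agree outside an $s$-set $Z\subseteq U_0$. Choose $b_0$ and $Z$ by a fixed rule, and apply Lemma 4 with $\gamma=\gamma_{b_0}$ and

$$\Sigma=\{(b_0/\alpha)^{-1}(b/\alpha): b\in C\text{ is live}\}.$$

We obtain functions $f_C$, $A_C$ and $\psi_C=f_C-\kappa A_C$ of $\beta$, with

$$|\psi_C|\le\sum_{b\in C\text{ live}}(H_b+\kappa A_b).\tag{4}$$

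For each live $b\in C$, we also write $\psi_b$ for $\psi_C$. It is a test function of $\gamma_b$. Given $U_0$ and $V_0$, it is determined by the contractions of the members of $C$ and by which of them are live. There are thus at most $(2\cdot R!)^\ell$ possibilities for it.

For fixed $\alpha$, let $T$ be a set of between 1 and $k$ live members from distinct clusters. Call $T$ *bad* if $|\mathbf E_\beta\prod_{b\in T}\psi_b|>\delta$. For a set $Q$ of live members, define

$$\mathrm{cl}(Q)=\{b\notin Q: T\cup\{b\}\text{ is bad for some }T\subseteq Q\}.$$

The next lemma is the central step. It is a compression argument in the style of Gennaro and Trevisan [11]: a large set $\mathrm{cl}(Q)$ would allow a short description to predict too much about $\alpha$.

**Lemma 6:** With probability $1-o(1)$ over $\alpha$, every set $Q$ of at most $\ell^{11}$ live members satisfies $|\mathrm{cl}(Q)|<X$, where $X=\lceil\ell^{26}\rceil$.

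**Proof:** For $b\in B$, put $U_b=b^{-1}(V_0)\setminus U_0$ and $V_b=b(U_0)\setminus V_0$. With probability $1-o(1)$, for all $b,b'\in B$,

$$|U_b|,|V_b|\ge R/2,\qquad |U_b\cap U_{b'}|,\ |V_b\cap V_{b'}|=O\bigl(R|b\cap b'|/n+R^2/n\bigr).\tag{5}$$

The first estimate follows from the tail bound, since $U_0$ and $V_0$ are independent uniform $R$-sets. For the second, $|V_b\cap V_{b'}|$ is at most the number of $u$ with $u,\sigma u\in U_0$, where $\sigma=b'^{-1}b$. There are $|b\cap b'|$ fixed points of $\sigma$, and the other pairs $(u,\sigma u)$ split into three classes of disjoint pairs. Apply the tail bound to these four classes, with failure probability at most $2^{-R^2/n}$ each. The sets $U_b$ are treated symmetrically.

Fix $U_0$ and $V_0$ satisfying (5). Then $\alpha$ is a uniform matching of the other nodes. Put $h=\lceil\ell^{21}\rceil$.

We first show that contractions are hard to guess. Fix $X$ members $b$, and for each fix a matching $g_b$ of the open nodes. We claim that

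$$\Pr[\text{each of these }b/\alpha\text{ has distance less than }h\text{ from }g_b]\le e^{-\Omega(n)}.\tag{6}$$

If $\alpha$ contains $(u,v)\in U_b\times V_b$, then $b/\alpha$ contains $(b^{-1}v,bu)$. Let $F_b$ consist of the pairs in $U_b\times V_b$ for which the latter edge is not in $g_b$. Then $|F_b|\ge R^2/4-R$. The load bound gives $\sum_{b'}|b\cap b'|\le\ell n$. By (5), summing over the chosen members,

$$\sum_{b,b'}|F_b\cap F_{b'}|=O(X\ell R^2+X^2R^4/n^2)=O(X^2R^4/n^2).$$

By the Cauchy-Schwarz inequality, $F=\bigcup F_b$ has at least $c'n^2$ edges for an absolute constant $c'>0$. At least $c'n/2$ left nodes therefore have degree at least $c'n/2$ in $F$. Expose $\alpha$ at $\lfloor c'n/4\rfloor$ of them. Each exposed edge lies in $F$ with conditional probability at least $c'/4$. The event in (6) implies $|\alpha\cap F|<Xh=o(n)$, so Chernoff's bound proves (6).

We next show that a large correlation supplies a short list of guesses. Let $\Psi$ be a function of $\beta$ with $|\Psi|\le1$. Consider all matchings $g$ of the open nodes such that $|\mathbf E_\beta\Psi(\beta)\psi(\beta^{-1}g)|>\delta$ for some test function $\psi$. Fix a maximal subset $\mathcal L(\Psi)$ of them with pairwise distances at least $h$.

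Since $hL/R=\Theta(\ell^{2.9})$, Lemma 5 bounds the inner products of the corresponding functions $\psi(\beta^{-1}g)$ by $\delta^2/2$ in absolute value. Add these $t=|\mathcal L(\Psi)|$ functions, with signs chosen to make their correlations with $\Psi$ positive. The Cauchy-Schwarz inequality gives $t^2\delta^2\le t+t^2\delta^2/2$, so $t\le2/\delta^2$.

If $b\in\mathrm{cl}(Q)$, then $b/\alpha$ has distance less than $h$ from an element of $\mathcal L(\prod_{a\in T}\psi_a)$ for some $T\subseteq Q$ with $|T|<k$. A failure of the lemma therefore implies an event of the form (6), specified by the following data:

- the set $Q$ and the functions $\psi_a$ for $a\in Q$;
- $X$ members of $B$;
- for each of these members, a set $T$ and an element of the corresponding list.

The logarithm of the number of choices is $O((\ell^{12}R+Xk)\ln n)=O(\ell^{48.5}\ln n)=o(n)$. A union bound completes the proof. □

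We convert Lemma 6 into a count of bad sets by passing to a spread link, as in proofs of sunflower lemmas [12].

**Lemma 7:** Suppose that $\alpha$ has at most $m$ live members and satisfies the conclusion of Lemma 6. Put $q=2k\ell^{27}$. For every set $T'$ and every $j$, at most $q^j$ sets $S$ of size $j$, disjoint from $T'$, make $T'\cup S$ bad.

**Proof:** Suppose that the family $\mathcal F$ of such sets is larger. Choose a maximal set $Y$ contained in at least $q^{-|Y|}|\mathcal F|$ of them. Then $|Y|<j$. By maximality, a uniform element of $\mathcal F'=\{S\setminus Y:Y\subseteq S\in\mathcal F\}$ contains any given $i$-set with probability at most $q^{-i}$.

Let $P$ contain each live member independently with probability $p=\ell^{-27}$. Let $N$ count the elements of $\mathcal F'$ contained in $P$. Then

$$\frac{\mathbf EN^2}{(\mathbf EN)^2}=\mathbf E_{S,S'\in\mathcal F'}\,p^{-|S\cap S'|}\le\Bigl(1+\frac1{pq}\Bigr)^k\le e^{1/2}.$$

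So $N>0$ with probability greater than $1/2$. In that case, some $b\in P$ belongs to $\mathrm{cl}(T'\cup Y\cup(P\setminus\{b\}))$.

On the other hand, $|P|\le\ell^{11}-k$ with probability $1-o(1)$, because $pm=O(\ell^{10.5})$. Membership of $b$ in $P$ is independent of $P\setminus\{b\}$. The probability that this size bound holds and such a $b$ exists is therefore at most

$$\frac p{1-p}\sum_b\Pr\bigl[b\notin P,\ |P|\le\ell^{11}-k,\ b\in\mathrm{cl}(T'\cup Y\cup P)\bigr]\le2pX=o(1).$$

This is a contradiction. □

It remains to bound the contribution of one bad set. Put $K=\lceil\ell^{2.01}\rceil$ and $\varepsilon=1/(K\ln n)$. Call $b$ and $b'$ *near* if $|b\cap b'|>\varepsilon n$, and *far* otherwise. Each member is near at most $D=\ell/\varepsilon$ members, itself included. Define

$$r_0=\lceil K/\varepsilon\rceil,\quad r_1=\lfloor\varepsilon d\rfloor,\quad r_2=\lceil2(R/L)\ln n\rceil,\quad\xi=2e^4r_2/R,\quad\eta=2e^4r_0/r_1.$$

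Then $r_0<r_1<r_2<R$ and $\kappa\le\eta$. Moreover,

$$\xi=\ell^{-18.4+o(1)},\quad\eta=\ell^{-11.07+o(1)},\quad m\xi=\ell^{19.1+o(1)},\quad D=\ell^{3.01+o(1)},\quad q=\ell^{29+o(1)}.\tag{7}$$

**Lemma 8:** With probability $1-o(1)$ over $\alpha$, there is a set $\Omega$ of matchings $\beta$ with $\Pr_\beta[\beta\notin\Omega]\le\delta^2$ and the following property. Let $I$ and $J$ be sets of at most $K$ live members each. If the members of $I$ are pairwise far and those of $J$ lie in distinct clusters, then

$$\mathbf E_\beta\Bigl[1_\Omega\prod_{b\in I}A_b\prod_{b\in J}H_b\Bigr]\le2\xi^{|I|}\eta^{|J|}.$$

**Proof:** Let $\mathcal G$ be the event that

$$|(b/\pi_r)\cap(b'/\pi_r)|\le8\varepsilon r\tag{8}$$

whenever $r_0\le r\le R$, both members survive $\pi_r$, and one of the following holds: they are far, or they lie in distinct clusters and $r\le r_1$. We first bound the probability that $\mathcal G$ fails.

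Fix $b$ and $b'$. Call a common edge of their contractions *inherited* if all the $b$-edges on its path belong to $b'$. Let $O$ be the set of open left nodes of $\pi_r$, and let $\Delta$ be the set of left nodes where $b$ and $b'$ differ. The left end of an inherited edge lies in $O\setminus\Delta$, and the first-return map of $\pi^{-1}b$ on $O\cup\Delta$ sends it into $O$.

For a far pair, apply the tail bound to the at most $\varepsilon n$ nodes outside $\Delta$, with $p_i=r/n$. For distinct clusters and $r\le r_1$, condition on $O$ and use the uniformity of the first-return map. The tail bound then applies to the nodes of $O$, with $p_i=r/d\le\varepsilon$. In both cases, there are fewer than $6\varepsilon r$ inherited edges except with probability $2^{-K}$.

For the other common edges, let $g$ and $g'$ be the current contractions and let $(u,v)$ be the next edge of $\pi$. If both members survive, the new edge of $g$ is $(g^{-1}v,gu)$, and similarly for $g'$. When the two new edges coincide, they merge two old common edges. The number of noninherited common edges can therefore increase only when

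$$v=gg'^{-1}gu\quad\text{or}\quad v=g'g^{-1}g'u,$$

and then by at most two. With $r$ open nodes on each side, this has conditional probability at most $2/r$. Except with probability $2^{-K}$, it happens fewer than $K$ times during the whole process. Since $K\le\varepsilon r_0$, we conclude that

$$\Pr[\text{not }\mathcal G]\le2n|B|^22^{-K}\le\delta^3/4.$$

Let $\Omega$ consist of the $\beta$ for which $\mathcal G$ has probability at least $3/4$ given $\alpha$ and $\beta$. By two applications of Markov's inequality, $\Pr_\beta[\beta\notin\Omega]\le\delta^2$ for all but a fraction $\delta$ of the $\alpha$.

Now fix $\alpha$, and take $\beta\in\Omega$ for which the product in the statement equals 1. Only the order of its edges is still random. The open left nodes of $\pi_{r_2}$ miss a given cycle longer than $L$ with probability at most $(1-L/R)^{r_2}\le n^{-2}$. The permutations $\gamma_b$ with $b\in I$ have at most $KR/L\le n$ cycles in total. Hence, with probability at least $1/2$, the event $\mathcal G$ holds, all of $I$ survives $\pi_{r_2}$, and all of $J$ survives $\pi_{r_0}$.

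We bound the probability of this last event, given $\alpha$ alone, by exposing the edges in order. For $r_2<r\le R$, inequality (8) implies that the contractions of $I$ contain at least $|I|r(1-4/\ln n)$ distinct edges. The next edge must avoid them all. These steps contribute a factor of at most

$$\exp\Bigl(-|I|(1-4/\ln n)\sum_{r=r_2+1}^R\frac1r\Bigr)\le\xi^{|I|}.$$

In the same way, the steps with $r_0<r\le r_1$ contribute a factor of at most $\eta^{|J|}$. □

**Lemma 9:** For all sufficiently large $n$, every Hamiltonian cover of order $n$ has load greater than $n^{1/49}$.

**Proof:** Under our contrary assumption, fix an $\alpha$ with at most $m$ live members that satisfies Lemmas 6 and 8. All expectations are now over $\beta$. Let $e_t(\psi)$ be the $t$th elementary symmetric polynomial in the values $\psi_C$. We claim that

$$|\mathbf E\,e_t(\psi)|\le10^{-t}\qquad(1\le t\le k).\tag{9}$$

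For a bad set $T$, let $c(T)$ be the number of components of the nearness graph on $T$. Expand $\prod_{b\in T}(H_b+\kappa A_b)$. Apply Lemma 8 to each term, taking $I$ to contain one member from each component and $J$ to contain the members that contribute a factor $H_b$. This is valid because $H_b\le A_b$. Using (4) and $\kappa\le\eta$, we obtain

$$|\mathbf E\,e_t(\psi)|\le m^t(\delta+\delta^2)+2(2\eta)^t\sum_{T\text{ bad},\ |T|=t}\xi^{c(T)}.$$

Split $T$ into its $j$ isolated members and the set $T'$ of its $t'=t-j$ other members. Given $T'$, Lemma 7 allows at most $q^j$ choices for the isolated members. A nonempty $T'$ has $i\le t'/2$ components. Counting rooted spanning trees shows that there are at most $\binom{t'-1}{i-1}m^i(4D)^{t'-i}$ such sets. Since $m\xi\ge4D$, the sum of $\xi^{c(T')}$ over all $T'$ is at most $(4\sqrt{Dm\xi})^{t'}$. Therefore

$$|\mathbf E\,e_t(\psi)|\le2m^t\delta+2\bigl(2q\eta\xi+8\eta\sqrt{Dm\xi}\bigr)^t.$$

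By (7), $q\eta\xi=\ell^{-0.47+o(1)}$ and $\eta\sqrt{Dm\xi}=\ell^{-0.015+o(1)}$. Also $m^t\delta\le n^{-k}$. This proves (9).

Put $M=\lceil4m\xi\rceil$ and $\Lambda=\kappa M$, so that $\Lambda=O(\ell^2\ln n)=o(k)$. If more than $M$ members have $A_b=1$, then these members contain at least $(M-KD)^K\ge(M/2)^K$ ordered, pairwise far $K$-tuples. By Lemma 8, this event has probability at most

$$\delta^2+2(2m\xi/M)^K\le2\delta^2.$$

Take any $\beta$ outside this event. List the values $f_C$ for the clusters with $A_C=1$, and pad the list with copies of $\kappa$ to obtain $x\in[0,1]^M$. The nonzero numbers $x_i-\kappa$ are exactly the nonzero values $\psi_C$. Since $B$ is a Hamiltonian cover, some $x_i$ equals 1. As $k$ is odd, Bonferroni's inequality gives

$$0=\prod_{i=1}^M(1-x_i)\ge\sum_{j=0}^k(-1)^je_j(x)=\sum_{t=0}^k(-1)^tw_t\,e_t(\psi),\qquad w_t=\sum_{i=0}^{k-t}\binom{M-t}i(-\kappa)^i.$$

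For every $\beta$, the last sum over $t$ has absolute value at most $(k+1)e^\Lambda m^k\le1/(2\delta)$. Its expectation is therefore at most $\delta$.

Bonferroni's inequalities also give $|w_t-(1-\kappa)^{M-t}|\le\Lambda^{k-t+1}/(k-t+1)!$. By (9) and $\kappa\le1/2$, the same expectation is at least

$$(1-\kappa)^M\Bigl(1-\sum_{t\ge1}5^{-t}\Bigr)-\sum_{t=0}^k10^{-t}\frac{\Lambda^{k-t+1}}{(k-t+1)!}\ \ge\ \frac34e^{-2\Lambda}-10^{-k-1}e^{10\Lambda}.$$

Since $\Lambda=o(k)$, this exceeds $\delta$ for large $n$, a contradiction. □

**Theorem 10:** For all sufficiently large $n$, the minimum size of a single-cycle basis for $K_{n,n}$ is greater than $n^{1.01}$ and at most $(1/e+o(1))n^2\ln n$.

**Proof:** The upper bound is Lemma 1. If a basis had at most $n^{1.01}$ members, Lemma 2 would give a Hamiltonian cover of order $n'\ge n^{0.495}/20$ and load at most $24n^{0.01}$. Since $0.495/49>0.01$, this load is below $(n')^{1/49}$ for large $n$, contrary to Lemma 9. □
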